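# The worst-case complexity of linesearch algorithms for equilibrium problems

Claude

*Autonomous unpublished manuscript*

We determine how many iterations the two linesearch algorithms of Tran, Muu and Nguyen, with Euclidean regularization, need to bring the residual of an equilibrium problem below $\epsilon$. The bifunction is convex in its second variable and the dual problem is solvable, but no monotonicity is assumed. For Lipschitz continuous bifunctions the worst case has order $\epsilon^{-6}$. In high dimension this order is optimal among all methods that solve regularized convex subproblems and evaluate values and subgradients, even randomized methods with parallel queries. Optimality persists for every modulus of continuity in the first variable, up to constant factors in the count and in the tolerance. For Lipschitz continuous bifunctions that also satisfy Mastroeni's Lipschitz-type condition, and a small regularization parameter, the extragradient algorithm and the two linesearch algorithms have three different worst-case orders: $\epsilon^{-2}$, $\epsilon^{-4}$ and $\epsilon^{-6}$.

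*Keywords:* Equilibrium problem; Linesearch; Extragradient method; Dual solution; Lower complexity bound

*Mathematics Subject Classifications:* 65K10; 90C33; 90C60

## 1. Introduction and the problem statement

Throughout, $K\subseteq\mathbb R^n$ is closed, convex and nonempty, and $f:K\times\mathbb R^n\to\mathbb R$ satisfies $f(x,x)=0$ on $K$. We study the equilibrium problem

$$\text{Find } x^*\in K \text{ such that } f(x^*,y)\ge 0\quad\forall y\in K. \tag{PEP}$$

Its dual solution set is $K^d:=\{p\in K: f(x,p)\le0\ \forall x\in K\}$. We fix $\rho>0$ and, for convex $f(x,\cdot)$, put

$$y(x):=\arg\min_{y\in K}\Big\{\rho f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad r(x):=\|x-y(x)\|.$$

The *residual* $r$ vanishes exactly at the solutions of (PEP).

Tran, Muu and Nguyen [16] proposed three algorithms for problems with $K^d\ne\emptyset$. We keep their numbering and take their auxiliary function to be $\frac12\|\cdot\|^2$. Algorithm 1, the extragradient algorithm, relies on the Lipschitz-type condition of Mastroeni [11]:

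$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|y-x\|^2-c_2\|z-y\|^2\quad\forall x,y,z\in K. \tag{1.1}$$

Algorithms 2 and 2a replace (1.1) by continuity, using two different linesearches. They are related to the methods of Konnov [9] and of Iusem and Svaiter [8]. Linesearches of this kind have since become a standard tool for nonmonotone problems (see e.g. [5,6,15]). The only rate given in [16] concerns the lengths of the steps. It does not say when the stopping test $r(x^k)\le\epsilon$ proposed there is met.

More is known for variational inequalities, where $f(x,y)=\langle F(x),y-x\rangle$. When $K^d\neq\emptyset$, Dang and Lan [4] bounded the number of extragradient iterations by $O(\epsilon^{-2})$ for Lipschitz $F$ and by $O(\epsilon^{-2/\nu})$ for $\nu$-Hölder $F$. For Lipschitz $F$, Anagnostides *et al.* [1] gave an ellipsoid method whose cost is polynomial in $n$ and $\log(1/\epsilon)$. Solodov and Svaiter [14] modified the method of [8] to obtain longer steps.

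In this article we ask what it costs to give up (1.1), and whether the linesearch algorithms pay more than they must. Our assumptions are the following, where $x^0\in K$ is the starting point.

**(A1)** For each $x\in K$, the function $f(x,\cdot)$ is convex and $M$-Lipschitz on $\mathbb R^n$, where $M>0$.

**(A2)** $|f(x,y)-f(\bar x,y)|\le\omega(\|x-\bar x\|)$ for all $x,\bar x,y\in K$, where $\omega$ is continuous and concave on $[0,\infty)$, $\omega(0)=0$ and $\omega(t)\ge Mt$.

**(A3)** There is $p\in K^d$ with $\|x^0-p\|\le R$.

If $K$ is compact, every continuous $f$ satisfies (A2) with some $\omega$. Any such $\omega$ is an increasing bijection of $[0,\infty)$, so we may define

$$\mathcal N(\epsilon):=\left(\frac{\rho MR}{\epsilon\,\omega^{-1}(\epsilon^2/\rho)}\right)^2 .$$

For $\omega(t)=Lt$ we get $\mathcal N(\epsilon)=(\rho^2LMR)^2\epsilon^{-6}$. For $\omega(t)=Mt+Lt^\nu$ with $0<\nu\le1$, the order is $\epsilon^{-2-4/\nu}$. We prove three results.

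1. Under (A1)–(A3), Algorithms 2 and 2a reach $r(x^k)\le\epsilon$ within $O(\mathcal N(\epsilon/2))$ iterations, without using $M$, $R$ or $\omega$ (Theorem 2.3).
2. For small $\epsilon$ and large $n$, every method in a broad oracle model needs $\Omega(\mathcal N(8\epsilon))$ rounds of queries on this class, even if $K$ is a ball (Theorem 4.4). An iteration of Algorithm 2 or 2a takes three rounds, so both algorithms are optimal in this sense.
3. If $\omega$ is linear and (1.1) holds with $2\rho\max\{c_1,c_2\}<1$, the worst-case orders of Algorithms 1, 2a and 2 are $\epsilon^{-2}$, $\epsilon^{-4}$ and $\epsilon^{-6}$, respectively. Here the worst case includes the choices that the algorithms leave open (Theorems 5.1 and 6.2).

The first statement is a short consequence of an inequality from [16]. The second is our main result. We know of no earlier complexity bound for the class (A1)–(A3). The third gives a quantitative form to the observation in [16] that the first linesearch can produce very small steps, which was the reason for introducing the second.

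Section 2 recalls the linesearch algorithms and proves the upper bound. Section 3 constructs a mapping whose fixed points are hard to find, and Section 4 uses it to prove the lower bound. Section 5 treats condition (1.1). Section 6 gives examples in $\mathbb R^4$.

## 2. Linesearch algorithms

Let $\mathcal F(K)$ be the class of mappings $P:\mathbb R^n\to K$ with $\|P(x)-y\|\le\|x-y\|$ for all $x\in\mathbb R^n$ and $y\in K$. It contains the Euclidean projection $\Pi_K$. We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$.

**Algorithms 2 and 2a** ([16])

*Data.* $x^0\in K$; $\alpha,\theta\in(0,1)$; $P_k\in\mathcal F(K)$; $\gamma_k\in(0,2)$ with $\underline\gamma:=\inf_k\gamma_k(2-\gamma_k)>0$. Set $k=0$.

*Step 1.* Compute $y^k=y(x^k)$ and $r_k=r(x^k)$. Stop if $r_k=0$.

*Step 2.* Test the points $z=x^k+t(y^k-x^k)$. In Algorithm 2, try $t=\theta,\theta^2,\dots$ until

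$$-f(z,y^k)\ge\frac{\alpha r_k^2}{2\rho}. \tag{2.1}$$

In Algorithm 2a, try $t=1,\theta,\theta^2,\dots$ until

$$f(z,x^k)-f(z,y^k)\ge\frac{\alpha r_k^2}{2\rho}. \tag{2.2}$$

Denote the accepted $t$ and $z$ by $\theta_k$ and $z^k$.

*Step 3.* In Algorithm 2, take $g^k\in\partial_2f(z^k,z^k)$ and $\Delta_k=-\frac{\theta_k}{1-\theta_k}f(z^k,y^k)$. In Algorithm 2a, take $g^k\in\partial_2f(z^k,x^k)$ and $\Delta_k=f(z^k,x^k)$.

*Step 4.* Put $\sigma_k=\Delta_k/\|g^k\|^2$ and $x^{k+1}=P_k(x^k-\gamma_k\sigma_kg^k)$. Increase $k$ by one and return to Step 1.

We assume (A1)–(A3) in this section. The first lemma tells us when the linesearch must stop.

**Lemma 2.1.** *We have $r_k^2/\rho\le-f(x^k,y^k)$ and $r_k\le\rho M$. Both (2.1) and (2.2) hold whenever $t\in(0,1]$ and $\omega(tr_k)\le r_k^2/(4\rho)$.*

*Proof.* The optimality condition for $y^k$ gives

$$\rho f(x^k,y)-\rho f(x^k,y^k)\ge\langle x^k-y^k,y-y^k\rangle\quad\forall y\in K.$$

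Taking $y=x^k$ we get $r_k^2/\rho\le-f(x^k,y^k)\le Mr_k$. For the stated values of $t$, (A2) yields $-f(z,y^k)\ge3r_k^2/(4\rho)$ and $f(z,x^k)\ge-r_k^2/(4\rho)$. Both tests follow. ■

The next lemma rests on Lemmas 4.3 and 4.6 of [16], whose short argument we include.

**Lemma 2.2.** *For both algorithms,*

$$\sum_k\theta_k^2r_k^4\le\frac{(2\rho MR)^2}{\underline\gamma\,\alpha^2}. \tag{2.3}$$

*Proof.* We claim that

$$\langle g^k,x^k-p\rangle\ge\Delta_k\ge\frac{\alpha\theta_kr_k^2}{2\rho}. \tag{2.4}$$

In Algorithm 2 we have $\langle g^k,z^k-p\rangle\ge-f(z^k,p)\ge0$ and

$$\langle g^k,x^k-z^k\rangle=\frac{\theta_k}{1-\theta_k}\langle g^k,z^k-y^k\rangle\ge\Delta_k,$$

so (2.4) follows from (2.1). In Algorithm 2a we have $\langle g^k,x^k-p\rangle\ge f(z^k,x^k)-f(z^k,p)\ge\Delta_k$. Convexity and $f(z^k,z^k)=0$ give $\Delta_k\ge\theta_k[f(z^k,x^k)-f(z^k,y^k)]$, so (2.4) follows from (2.2).

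In particular $g^k\ne0$. Since $P_k\in\mathcal F(K)$, (2.4) implies

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\gamma_k(2-\gamma_k)\frac{\Delta_k^2}{\|g^k\|^2}.$$

Summing over $k$ and using $\|g^k\|\le M$ and (2.4), we obtain (2.3). ■

We can now count the iterations.

**Theorem 2.3.** *Suppose that (A1)–(A3) hold and $\epsilon>0$. In Algorithm 2 and in Algorithm 2a, the number of indices $k$ with $r_k>\epsilon$ is at most*

$$\frac{\mathcal N(\epsilon/2)}{\underline\gamma\,\alpha^2\theta^2}.$$

*Proof.* Let $\delta_*:=\omega^{-1}(\epsilon^2/(4\rho))$ and suppose that $r_k>\epsilon$. Then $\epsilon<\rho M$, so $\delta_*\le\epsilon^2/(4\rho M)<r_k$. If the first trial is accepted, then $\theta_kr_k\ge\theta\delta_*$. Otherwise $t=\theta_k/\theta$ was rejected, and Lemma 2.1 gives the same inequality. The index $k$ therefore contributes at least $(\theta\delta_*\epsilon)^2$ to the sum in (2.3). Since $\mathcal N(\epsilon/2)=(2\rho MR/(\epsilon\delta_*))^2$, the assertion follows. ■

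## 3. A mapping with hidden fixed points

The unit ball of an infinite-dimensional normed space admits Lipschitz self-mappings that move every point by at least a fixed distance; see Benyamini and Sternfeld [3] and Lin and Sternfeld [10]. We need an explicit finite version in which an evaluation discloses at most one new direction. The idea of shifting points along a polygonal path comes from these works. Long paths were used to hide fixed points from algorithms by Hirsch, Papadimitriou and Vavasis [7].

Let $e_1,\dots,e_N$ be orthonormal vectors in $\mathbb R^d$, $N\ge2$, and write $\xi_j=\langle e_j,\xi\rangle$. Let $\pi:\mathbb R\to\mathbb R^d$ satisfy $\pi(j)=e_j$, be affine on each $[j,j+1]$, and be constant on $(-\infty,1]$ and on $[N,\infty)$. This path is $\sqrt2$-Lipschitz. Let $\Gamma$ be its image, and put

$$D(\xi):=\operatorname{dist}(\xi,\Gamma),\qquad a_j:=(\xi_j-\tfrac18)_+,\qquad \tau(\xi):=\frac{\sum_jja_j}{\sum_ja_j}\quad\text{if } D(\xi)\le\tfrac18 .$$

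The proof below shows that the denominator is positive. We use two continuous cutoff functions:

- $\phi=1$ on $[0,\frac1{12}]$, $\phi=0$ on $[\frac18,\infty)$, and $\phi$ is affine in between;
- $\psi=1$ on $[0,\frac1{24}]$, $\psi=-2$ on $[\frac1{12},\infty)$, and $\psi$ is affine in between.

Writing $D=D(\xi)$ and $\tau=\tau(\xi)$, define

$$T_N(\xi):=\begin{cases}e_1+\phi(D)\big[\pi(\tau+\psi(D))-e_1\big]&\text{if } D\le\frac18,\\ e_1&\text{if } D\ge\frac18.\end{cases}$$

For $2\le\ell\le N$, let $T_\ell$ be the mapping built in the same way from $e_1,\dots,e_\ell$, and let $T_1\equiv e_1$.

**Lemma 3.1.** *The following statements hold.*

(i) *$\|T_N(\xi)\|\le1$ for all $\xi$, and $T_N$ is $139$-Lipschitz.*

(ii) *If $|\xi_N|\le\frac18$, then $\|\xi-T_N(\xi)\|\ge\frac1{24}$.*

(iii) *If $1\le\ell\le N$ and $|\xi_j|\le\frac18$ for all $j\ge\ell$, then $T_N(\xi)=T_\ell(\xi)$.*

*Proof.* Let $U_j$ be the set of points within distance $\frac18$ of the segment $[e_j,e_{j+1}]$. Suppose that $\|\xi-\pi(j+v)\|\le\frac18$ with $v\in[0,1]$. Then $a_i=0$ for $i\ne j,j+1$, and

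$$\tfrac34-v\le a_j\le1-v,\qquad v-\tfrac14\le a_{j+1}\le v.$$

Hence $\frac12\le a_j+a_{j+1}\le1$, and $\tau=j+a_{j+1}/(a_j+a_{j+1})$ satisfies $|\tau-j-v|\le\frac14$. It follows that $\tau$ is $2$-Lipschitz on $U_j$ and that

$$\|\xi-\pi(\tau)\|\le\tfrac18+\tfrac{\sqrt2}4<\tfrac12. \tag{3.1}$$

(i) The values of $T_N$ lie in the convex hull of the $e_j$, which gives the first claim. The Lipschitz constants of $\phi$ and $\psi$ are $24$ and $72$. Thus on each $U_j$ the Lipschitz constant of $T_N$ is at most $24\sqrt2+(2+72)\sqrt2<139$. On $\{D\ge\frac18\}$ the mapping is constant. These finitely many closed sets cover $\mathbb R^d$, so the bound holds globally.

(ii) We distinguish three cases.

*Case 1: $D\le\frac1{24}$.* Here $T_N(\xi)=\pi(\tau+1)$, and $\tau\le N-1$ because $a_N=0$. If $w$ is the fractional part of $\tau$, then

$$\|\pi(\tau+1)-\pi(\tau)\|^2\ge(1-w)^2+w^2\ge\tfrac12.$$

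By (3.1), $\|\xi-T_N(\xi)\|\ge\frac1{\sqrt2}-\frac12>\frac1{24}$.

*Case 2: $\frac1{24}\le D\le\frac1{12}$ or $D\ge\frac18$.* Here $T_N(\xi)\in\Gamma$, so $\|\xi-T_N(\xi)\|\ge D$.

*Case 3: $\frac1{12}\le D\le\frac18$.* Here $T_N(\xi)\in[e_1,\pi(\tau-2)]$. If $\tau\le3$, then $T_N(\xi)=e_1\in\Gamma$, and we conclude as in Case 2. Otherwise $\xi\in U_j$ with $j\ge3$ and $\tau-2\le j-1$. Then $T_N(\xi)$ is orthogonal to $e_j$ and $e_{j+1}$, whereas $\max\{\xi_j,\xi_{j+1}\}\ge\frac38$.

(iii) If $D>\frac18$, both mappings take the value $e_1$. Suppose that $D\le\frac18$. Each point of $\pi([\ell,N])$ has a coordinate at least $\frac12$ with index at least $\ell$, so its distance from $\xi$ is at least $\frac38$. Hence $\ell\ge2$ and both constructions use the same $D$. Since $a_j=0$ for $j\ge\ell$, they use the same $\tau$, and $\tau\le\ell-1$. Finally, $\tau+\psi(D)\le\ell$, and the two paths agree on $(-\infty,\ell]$. ■

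## 4. A lower bound for all methods

We first specify how a method learns about $f$.

*Definition 4.1.* A *query* is a pair $(x,H)$, where $x\in K$ and $H:K\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and strongly convex. Its *answer* consists of

$$y=\arg\min_K\{f(x,\cdot)+H\},\qquad f(x,y),\qquad\partial_2f(x,y).$$

A *method of width $B$* knows $K,x^0,M,R,\omega,\rho,\epsilon$ and works in rounds. In each round it submits at most $B$ queries, and after the last round it outputs a point of $K$. The queries and the output are arbitrary measurable functions of a random seed and of the answers received in earlier rounds.

Queries include proximal steps with any centre, any stepsize, any strongly convex Bregman kernel and any additional closed convex constraints. If $H$ is the indicator function of a point, the query returns a value and the subdifferential at that point.

An iteration of Algorithm 2 or 2a with $r_k>\epsilon$ takes three rounds: one for $y^k$, one for the linesearch and one for $g^k$. Indeed, by Lemma 2.1 the trial points needed are known in advance. There are at most $1+\lceil\log(\rho M/\delta_*)/\log(1/\theta)\rceil$ of them, with $\delta_*$ as in the proof of Theorem 2.3.

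Our bifunction is a sum of two terms. One contains a very small copy of $T_N$ and keeps the residual above $\epsilon$. It violates the dual inequality, but only by an amount of order $\epsilon^3$ when $\omega$ is linear. The other term repairs this violation while hiding the dual solution behind a long chain of directions. It is a variant of the max-type functions of Nemirovski and Yudin [13], with a floor that prevents a convex subproblem from seeing beyond the next direction.

Suppose that $0<\epsilon\le10^{-5}\min\{\rho M,R\}$, and set

$$\delta_0:=\omega^{-1}\Big(\frac{64\epsilon^2}\rho\Big),\quad\delta:=1200\,\delta_0,\quad\kappa:=\frac{2\epsilon}\rho,\quad\eta:=\frac{6\kappa\delta}M,\quad m:=\Big\lfloor\frac{R^2}{32\eta^2}\Big\rfloor,\quad N:=2m.$$

Since $\delta_0\le64\epsilon^2/(\rho M)$ and $R^2/\eta^2=\mathcal N(8\epsilon)/1800^2$, we have

$$\delta\le\epsilon,\qquad\kappa\le\frac M{48},\qquad\eta\le\frac\delta8,\qquad m\ge\frac{R^2}{64\eta^2}\ge10^{-9}\mathcal N(8\epsilon),\qquad N\le\mathcal N(8\epsilon). \tag{4.1}$$

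Let $d\ge N$, let $K$ be the ball of radius $R$ about $x^0=0$ in $\mathbb R^d\times\mathbb R^d$, and write $x=(x',x'')$. Take two orthonormal systems $u_1,\dots,u_N$ and $e_1,\dots,e_N$ in $\mathbb R^d$. In this section we write $x_j:=\langle u_j,x'\rangle$ and $y_j:=\langle u_j,y'\rangle$.

For the first term, put

$$b_0(x):=\max\Big\{-\eta,\ \min\big\{0,\ \min_jx_j-3\eta\big\}\Big\},\qquad b_1(x):=\min\{x_1,3\eta\},$$

$$b_j(x):=\min\{x_j,\ 3\eta,\ 3x_{j-1}-6\eta\}\quad(2\le j\le N),$$

$$\Phi(x,y):=\max\Big\{b_0(x),\ \max_{1\le j\le N}\big(b_j(x)-y_j\big)\Big\}.$$

For the second term, let $V_\ell(\xi)$ be the projection of $24(\xi-T_\ell(\xi))$ onto the closed unit ball, and put

$$q_\ell(x):=\delta\,T_\ell(x''/\delta)-2\epsilon\,V_\ell(x''/\delta),$$

$$\chi(x):=\min\Big\{1,\ \frac1\delta\Big(\sum_{j=1}^N(2\eta-x_j)_+^2\Big)^{1/2}\Big\},\qquad q(x):=\chi(x)\,q_N(x).$$

The bifunction is

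$$f(x,y):=\frac M6\,\Phi(x,y)+\kappa\big(\|y''-q(x)\|-\|x''-q(x)\|\big). \tag{4.2}$$

**Lemma 4.1.** *The bifunction (4.2) vanishes on the diagonal and satisfies (A1)–(A3).*

*Proof.* All entries of the maximum defining $\Phi(x,x)$ are nonpositive. If every $x_j\ge3\eta$, then $b_0(x)=0$. Otherwise the first index $j$ with $x_j<3\eta$ has $b_j(x)=x_j$. Thus $f(x,x)=0$. The function $f(x,\cdot)$ is convex with Lipschitz constant at most $M/6+\kappa\le M$, which is (A1).

We turn to (A2). By Lemma 3.1(i), $\|q_N\|\le\delta+2\epsilon\le3\epsilon$, and $V_N$ is $3360$-Lipschitz. Since $\chi$ is $(1/\delta)$-Lipschitz, the Lipschitz constant of $q$ is at most

$$\frac{3\epsilon}\delta+139+\frac{6720\,\epsilon}\delta\le\frac{6862\,\epsilon}\delta\le\frac{6\epsilon}{\delta_0}.$$

With $t=\|x-\bar x\|$, we therefore have $\|q(x)-q(\bar x)\|\le6\epsilon\min\{1,t/\delta_0\}$. As $\Phi(\cdot,y)$ is $3$-Lipschitz,

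$$|f(x,y)-f(\bar x,y)|\le\Big(\frac M2+\kappa\Big)t+12\kappa\epsilon\min\Big\{1,\frac t{\delta_0}\Big\}\le\frac58Mt+\frac38\,\omega(\delta_0)\min\Big\{1,\frac t{\delta_0}\Big\}.$$

This is at most $\omega(t)$, because $\omega$ is increasing and concave, $\omega(0)=0$ and $\omega(t)\ge Mt$.

It remains to prove (A3). Let $\xi=x''/\delta$. The vector $V_N(\xi)$ is a nonnegative multiple of $\xi-T_N(\xi)$, so

$$\|x''-q_N(x)\|=\big\|\delta(\xi-T_N(\xi))+2\epsilon V_N(\xi)\big\|\ge2\epsilon\|V_N(\xi)\|. \tag{4.3}$$

Moreover, $\|q_N(x)\|\le\delta+2\epsilon\|V_N(\xi)\|$. Since $0\le\chi\le1$, the triangle inequality gives

$$\|q(x)\|-\|x''-q(x)\|\le\|q_N(x)\|-\|x''-q_N(x)\|\le\delta. \tag{4.4}$$

Let $p:=(4\eta\sum_ju_j,\,0)$. Then $\|p\|^2=32m\eta^2\le R^2$, and $\Phi(x,p)=b_0(x)\le0$ for every $x$. If $\chi(x)=0$, then $q(x)=0$ and both terms of $f(x,p)$ are nonpositive. If $\chi(x)>0$, then some $x_j<2\eta$, so $b_0(x)=-\eta$. In that case (4.4) yields

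$$f(x,p)\le-\frac{M\eta}6+\kappa\delta=0.$$

Hence $p\in K^d$. ■

For $1\le\ell\le m+1$, we say that $x\in K$ has *level $\ell$* if

$$|\langle u_j,x'\rangle|\le\eta\quad\text{and}\quad|\langle e_j,x''\rangle|\le\eta\qquad(\ell\le j\le N).$$

At such a point at least $m$ of the numbers $x_j$ are at most $\eta$, and $\eta\sqrt m\ge R/8\ge\delta$. Together with $\eta\le\delta/8$ and Lemma 3.1(ii), (iii), this gives

$$b_0(x)=-\eta,\qquad q(x)=q_N(x)=q_\ell(x),\qquad\|V_N(x''/\delta)\|=1. \tag{4.5}$$

The next lemma shows that no such point passes the stopping test.

**Lemma 4.2.** *If $x$ has level $m+1$, then $r(x)>\epsilon$.*

*Proof.* Let $y=y(x)$, and suppose that $\|x-y\|\le\epsilon$. By (4.3) and (4.5), $\|x''-q(x)\|\ge2\epsilon$, so $y''\ne q(x)$. Every $w\in\partial_2f(x,y)$ therefore satisfies $\|w\|\ge\|w''\|=\kappa$. The optimality condition for $y$ reads

$$x-y=\rho w+\mu y$$

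for one such $w$ and some $\mu\ge0$, where $\mu=0$ unless $\|y\|=R$.

Suppose that $\mu>0$. Then $\langle x-y,y\rangle\le0$, so

$$\mu R^2\le-\rho\langle w,y\rangle\le\rho\,[f(x,0)-f(x,y)].$$

From $\Phi(x,0)\le3\eta$ and (4.4) we get $f(x,0)\le4\kappa\delta$. From $\Phi\ge-\eta$ we get $f(x,y)\ge-\kappa\delta-\kappa\epsilon$. Hence $\mu R^2\le6\rho\kappa\epsilon=12\epsilon^2$.

Thus $\mu R<\epsilon$ whether or not $\mu=0$, and $\|x-y\|\ge\rho\kappa-\mu R>\epsilon$. This is a contradiction. ■

For $1\le\ell\le m$ define

$$f_\ell(x,y):=\frac M6\max\Big\{-\eta,\ \max_{1\le j\le\ell}\big(b_j(x)-y_j\big)\Big\}+\kappa\big(\|y''-q_\ell(x)\|-\|x''-q_\ell(x)\|\big).$$

This function is convex in $y$ and involves only the vectors $u_j,e_j$ with $j\le\ell$.

**Lemma 4.3.** *Let $(x,H)$ be a query in which $x$ has level $\ell\le m$, and let $y$ minimize $f_\ell(x,\cdot)+H$ over $K$. If $|y_j|\le\eta$ for all $j>\ell$, then $f$ and $f_\ell$ give the same answer to this query.*

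*Proof.* For $j>\ell$ we have $b_j(x)\le3x_{j-1}-6\eta\le-3\eta$. By (4.5), it follows that $f(x,\cdot)\ge f_\ell(x,\cdot)$, with equality at every point $\tilde y$ such that $\tilde y_j\ge-2\eta$ for all $j>\ell$. These points form a neighbourhood of $y$. Hence $y$ is also the unique minimizer of $f(x,\cdot)+H$, and the values and subdifferentials at $y$ coincide. ■

We now choose the directions at random. This is a standard device in lower bounds for parallel and proximal methods; see Nemirovski [12] and Woodworth and Srebro [17]. We use the following estimate [2, Lemma 2.2]: if $v$ is uniformly distributed on the unit sphere of $\mathbb R^k$ and $\|z\|\le R$, then

$$\Pr\big(|\langle v,z\rangle|>\eta\big)\le2\exp\big(-k\eta^2/(2R^2)\big). \tag{4.6}$$

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $M,R,\rho>0$, let $\omega$ be as in (A2), let $B\ge1$, and let $0<\epsilon\le10^{-5}\min\{\rho M,R\}$. Let $K$ be the ball of radius $R$ about $x^0=0$ in $\mathbb R^n$, where $n$ is even and*

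$$n\ge C\,\mathcal N(8\epsilon)\log\big(2B\,\mathcal N(8\epsilon)\big).$$

*Then for every method of width $B$ that uses at most $10^{-9}\mathcal N(8\epsilon)$ rounds, there is a bifunction satisfying (A1)–(A3) for which the output $\hat x$ has $r(\hat x)>\epsilon$ with probability at least $9/10$.*

*Proof.* Let $d=n/2$. By (4.1) we may assume that the method uses exactly $m$ rounds, and we may choose $C$ so that

$$d\ge N+64N\log(60BN^2). \tag{4.7}$$

Draw the orthonormal systems $(u_j)$ and $(e_j)$ uniformly at random, independently of each other and of the seed. Consider the *simulated run* in which the queries of round $\ell$ are answered using $f_\ell$. Let $E$ be the event that, in this run,

(a) every query point $x$ of round $\ell$ has level $\ell$, for $1\le\ell\le m$;

(b) every minimizer $y$ returned in round $\ell$ has $|y_j|\le\eta$ for all $j>\ell$;

(c) the output has level $m+1$.

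The query points of round $\ell$ are determined by the seed and by the vectors $u_i,e_i$ with $i<\ell$. Given these data, each $u_j$ and each $e_j$ with $j\ge\ell$ is uniformly distributed on the unit sphere of a subspace of dimension at least $d-N$. We may therefore apply (4.6) to the projection of $x'$ or $x''$ onto that subspace. The same argument applies to the output. It also applies to the minimizers returned in round $\ell$, after conditioning on the vectors with $i\le\ell$.

The event $E$ consists of at most $3NB(m+1)\le3BN^2$ inequalities. Since $R^2/\eta^2\le32N$, (4.6) and (4.7) give

$$\Pr(E^c)\le6BN^2\exp\Big(-\frac{d-N}{64N}\Big)\le\frac1{10}.$$

On $E$, Lemma 4.3 and induction on the round show that the simulated run coincides with the true run on the bifunction (4.2). By Lemma 4.2, its output has residual greater than $\epsilon$. By Fubini's theorem, there is one choice of the two systems for which this happens with probability at least $9/10$ over the seed. The corresponding bifunction satisfies (A1)–(A3) by Lemma 4.1. ■

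*Remark 4.1.* For Lipschitz and Hölder moduli, $\mathcal N(\epsilon/2)$ and $\mathcal N(8\epsilon)$ have the same order. Theorems 2.3 and 4.4 then determine the optimal dimension-free number of rounds up to a constant factor, for any width that accommodates the linesearch. If the trial points are evaluated one at a time, Algorithms 2 and 2a lose at most a factor $O(\log(1/\epsilon))$, and the extra queries are only function values.

## 5. Application to Lipschitz-type bifunctions

Algorithm 1 of [16] computes $y^k=y(x^k)$ and then

$$x^{k+1}=\arg\min_{y\in K}\Big\{\rho f(y^k,y)+\tfrac12\|y-x^k\|^2\Big\}.$$

We compare the three algorithms in the setting where all of them apply.

**Theorem 5.1.** *Suppose that (A1)–(A3) hold with $\omega(t)=Lt$, and that (1.1) holds with $2\rho\max\{c_1,c_2\}<1$. Then the number of indices $k$ with $r(x^k)>\epsilon$ is at most*

$$\frac{R^2}{(1-2\rho c_1)\,\epsilon^2},\qquad\frac{(2\rho MR)^2}{\underline\gamma\,\alpha^2(1-\alpha)\theta^2\,\epsilon^4},\qquad\frac{(8\rho^2LMR)^2}{\underline\gamma\,\alpha^2\theta^2\,\epsilon^6}$$

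*for Algorithms 1, 2a and 2, respectively.*

*Proof.* The first bound follows by summing the inequality

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-(1-2\rho c_1)\,r(x^k)^2,$$

which is contained in [16, Theorem 3.2(a)]. The third bound is Theorem 2.3.

For the second, apply (1.1) to the triple $(z,x^k,y^k)$ with $z=x^k+t(y^k-x^k)$. By Lemma 2.1,

$$f(z,x^k)-f(z,y^k)\ge-f(x^k,y^k)-c_1t^2r_k^2-c_2r_k^2\ge\frac{(1-t^2)r_k^2}{2\rho}.$$

Thus (2.2) holds for all $t\le\sqrt{1-\alpha}$, and so $\theta_k\ge\theta\sqrt{1-\alpha}$. The bound now follows from (2.3). ■

## 6. Examples

We show that none of the three exponents in Theorem 5.1 can be lowered. We also show that, without (1.1), neither monotonicity nor low dimension improves the order of the linesearch algorithms. Recall that $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$.

Let $\rho=1$, $P_k=\Pi_K$ and $a:=3\epsilon\le\frac15$. We write points of $\mathbb R^4=\mathbb R\times\mathbb C\times\mathbb R$ as $x=(h,\zeta,s)$ and $\tilde x=(\tilde h,\tilde\zeta,\tilde s)$, with the real inner product on $\mathbb C$. We take

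$$K=[0,1]\times\{|\zeta|\le2\}\times[0,S],\qquad x^0=(0,1,0),$$

where $S$ is specified in each example. Let

$$Z:=\{(0,\zeta,0):\tfrac12\le|\zeta|\le1\},\qquad A(x,\tilde x):=a\langle i\zeta,\tilde\zeta\rangle.$$

The bifunction $A$ satisfies (1.1) with $c_1=c_2=a/2\le\frac1{10}$, because

$$A(x,\bar x)-A(x,\tilde x)-A(\tilde x,\bar x)=a\langle i(\zeta-\tilde\zeta),\bar\zeta-\tilde\zeta\rangle$$

for any third point $\bar x=(\bar h,\bar\zeta,\bar s)$. The following lemma describes one iteration in all three examples.

**Lemma 6.1.** *Suppose that $x^k=(0,\zeta,0)\in Z$, $\Delta_k\le\theta_ka^2$, and*

$$g^k=\big(1,\ ia(1-i\lambda\theta_ka)\zeta,\ 0\big)\quad\text{for some }\lambda\in[\tfrac12,1].$$

*Then $x^{k+1}=(0,\zeta^+,0)$, where $(1-2\theta_k^2a^4)|\zeta|\le|\zeta^+|\le|\zeta|$.*

*Proof.* Put $v=\gamma_k\sigma_k$. Since $\|g^k\|\ge1$, we have $0<v\le2\theta_ka^2$. Moreover,

$$x^k-vg^k=(-v,\zeta^+,0),\qquad\zeta^+=(1-v\lambda\theta_ka^2-iva)\zeta.$$

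The factor multiplying $\zeta$ has real part at least $1-2\theta_k^2a^4$. Its squared modulus is

$$1-va^2\big[2\lambda\theta_k-v(1+\lambda^2\theta_k^2a^2)\big]\le1.$$

The projection onto $K$ replaces $-v$ by $0$ and changes nothing else. ■

Suppose that, whenever $x^k\in Z$, the lemma applies with $\theta_k\le\Theta$. By induction, the middle component of $x^k$ then has modulus at least $1-2k\Theta^2a^4$ for $k\le1/(4\Theta^2a^4)$, so that

$$x^k\in Z\quad\text{for all } k\le\frac1{4\Theta^2a^4}. \tag{6.1}$$

**Theorem 6.2.** *Let $\rho=1$, $P_k=\Pi_K$, $\alpha,\theta\in(0,1)$ and $\gamma_k\in(0,2)$. There is $c>0$, depending only on $\theta$, such that for each sufficiently small $\epsilon$ there are three problems in $\mathbb R^4$ satisfying (A1)–(A3) with $M=R=2$ and $\omega(t)=6t$, with the following properties.*

(i) *The first is monotone and satisfies (1.1) with $c_1=c_2=\frac1{10}$. To reach $r(x^k)\le\epsilon$, Algorithm 1 needs at least $c\epsilon^{-2}$ iterations and Algorithm 2a at least $c\epsilon^{-4}$.*

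(ii) *The second satisfies (1.1) with $c_1=c_2=\frac1{10}$. For a suitable choice of the subgradients, Algorithm 2 needs at least $c\epsilon^{-6}$ iterations.*

(iii) *The third is monotone. Algorithms 2 and 2a both need at least $c\epsilon^{-6}$ iterations.*

*Proof.* In each part we examine an iteration starting from $x^k=(0,\zeta,0)\in Z$.

(i) Let $S=1$ and $f(x,\tilde x)=\tilde h-h+A(x,\tilde x)$. This bifunction is monotone and $2$-Lipschitz in each variable. It satisfies (1.1), and $0\in K^d$. We have $y^k=(0,(1-ia)\zeta,0)$, so $r(x^k)=a|\zeta|>\epsilon$.

Algorithm 1 multiplies $\zeta$ by $1-a^2-ia$, whose modulus lies in $[1-a^2,1]$. Its iterates therefore stay in $Z$ for $k\le1/(2a^2)$. In Algorithm 2a we have $\Delta_k=\theta_ka^2|\zeta|^2$, so Lemma 6.1 applies with $\lambda=1$. Now use (6.1) with $\Theta=1$.

(ii) Let $S=1$, $\varphi(s)=(a^2-s)_+$ and

$$f(x,\tilde x)=\tilde h-h+\max\big\{A(x,\tilde x),\ a(s-\tilde s),\ \varphi(\tilde s)-\varphi(s)\big\}.$$

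Each entry of the maximum satisfies (1.1) with $c_1=c_2=\frac1{10}$. This property is preserved by taking maxima and by adding $\tilde h-h$. Again $f$ is $2$-Lipschitz in each variable, and $(0,0,1)\in K^d$.

Put $\lambda=1/(1+|\zeta|^2)\in[\frac12,\frac45]$. We claim that

$$y^k=\big(0,\ (1-i\lambda a)\zeta,\ (1-\lambda)a\big).$$

At this point the first two entries of the maximum equal $-(1-\lambda)a^2$, while the third equals $-a^2$. The last two components of $x^k-y^k$ form the vector $\lambda(ia\zeta,0)+(1-\lambda)(0,-a)$, a convex combination of the gradients of the active entries. The minimum in $\tilde h$ is attained at $0$. This proves the claim, and it gives $r_k^2=(1-\lambda)a^2\ge a^2/5>\epsilon^2$.

If $t\ge5a$, the trial point $z$ has last coordinate at least $a^2$. The third entry then gives $f(z,y^k)\ge0$, so (2.1) fails. Hence $\theta_k<5a$. The second entry gives $-f(z^k,y^k)\le(1-\theta_k)(1-\lambda)a^2$, whence $\Delta_k\le\theta_ka^2$.

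All three entries vanish at $(z^k,z^k)$, so we may choose the subgradient $g^k$ belonging to the first. Lemma 6.1 applies, and (6.1) with $\Theta=5a$ proves (ii).

(iii) Let $S=a/4$, and let $t_*$ be the power of $\theta$ satisfying

$$\frac a{1-\theta}\le t_*<\frac a{\theta(1-\theta)}.$$

For small $\epsilon$ we have $t_*\le\min\{\theta,\frac14\}$. Let $b$ be the piecewise linear function on $[0,S]$ through the points

$$(0,-a/4),\qquad(t_*S,\,0),\qquad(t_*S/\theta,\,4a),$$

and constant after the last of them. It is nondecreasing, with slopes at most $16/a$. Set

$$f(x,\tilde x)=\langle F(x),\tilde x-x\rangle,\qquad F(x)=(1,\ ia\zeta,\ b(s)).$$

Then $f$ is monotone, $\|F\|\le2$ on $K$, and $(0,0,t_*S)\in K^d$. For $\tilde s\in[0,S]$, the function $s\mapsto b(s)(\tilde s-s)$ has Lipschitz constant at most $4+4a\le5$. Hence (A2) holds with $\omega(t)=6t$.

We have $y^k=(0,(1-ia)\zeta,S)$, so

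$$\epsilon^2<r_k^2=a^2\big(|\zeta|^2+\tfrac1{16}\big)\le\tfrac54a^2|\zeta|^2.$$

The left side of (2.2) equals $a^2|\zeta|^2-S\,b(tS)$, and the left side of (2.1) is $1-t$ times this number. Both are nonpositive for $t\ge t_*/\theta$. For $t=t_*$, both are at least $\frac34a^2|\zeta|^2\ge r_k^2/2$. Thus both algorithms take $\theta_k=t_*$.

It follows that the last component of $g^k=F(z^k)$ is zero, and that $\Delta_k=\theta_ka^2|\zeta|^2$. Lemma 6.1 applies with $\lambda=1$, and (6.1) with $\Theta=a/(\theta(1-\theta))$ completes the proof. ■

*Remark 6.1.* Theorem 6.2(iii) concerns only Algorithms 2 and 2a, and Theorem 4.4 concerns the whole class (A1)–(A3). We do not claim that the order $\epsilon^{-6}$ is optimal among all methods when $f$ is known to be monotone or pseudomonotone.
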